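# A Short Proof of the Sampling Guarantee for Targeted Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization asks for $k$ seed users whose cascade reaches the audience of a given advertisement. Li, Zhang and Tan showed that greedy coverage of a fixed, sufficiently large number of weighted reverse reachable sets is $(1-1/e-\varepsilon)$-approximate with high probability. The proofs we know of this guarantee and of its unweighted version bound estimation errors with upper and lower tail inequalities, and then combine the errors. In this paper, we replace that whole step by one potential, which is at least 1 on the greedy output and has a small expectation on every poor seed set. The proof is self-contained, has no parameter to tune, and needs no analysis beyond Bernoulli's inequality and $1+t\le e^t$. It gives the theorem under its original assumptions and lowers the constant in the sample size from $8+2\varepsilon$ to $e$.

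## 1. INTRODUCTION

An advertiser in a social network cares about the users who are interested in its product. Li, Zhang and Tan [8] captured this in the *Keyword-Based Targeted Influence Maximization (KB-TIM)* query, a weighted version of the problem of Kempe et al. [5]. Their method, WRIS, adapts reverse influence sampling [2, 12]. It draws users according to their relevance, samples the people who would influence each of them, and greedily covers these samples. Their main result, Theorem 2 of [8], says how many samples suffice for a $(1-1/e-\varepsilon)$ approximation.

Existing proofs treat this as an estimation problem. They show that the samples do not underrate an optimal seed set by much, and separately that they do not overrate the other sets by much. This takes two tail bounds and a division of $\varepsilon$ between the two errors. The pattern of [12], which [8] follows, is refined in [11] and is still used in the recent analyses [10, 13].

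However, the algorithm fails only if some poor seed set covers at least a $1-1/e$ fraction as many samples as the optimal set. We bound the probability of this event directly and never estimate the influence of any set. Our contributions are the following:

1. We prove the WRIS guarantee by computing one expectation. No concentration inequality is cited or rederived, and the two standard facts that we need are proved in full.
2. The proof gives the constant $e$ in place of $8+2\varepsilon$. As in [8], the number of samples is fixed before they are drawn.
3. The samples need not be identically distributed, so the same argument covers the disk-based index of [8] for each fixed query, with fractional sample counts rounded at random. Here the largest budget $K$ must be at most $|V|/2$. For the smaller of the two index sizes we also assume $\binom{|V|}{K}\ge |V|^{0.68K}$.

Section 2 recalls the problem and the known proof. Section 3 contains the entire new proof, and Section 4 applies it to the index. We compare with earlier work in Section 5 and conclude in Section 6.

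## 2. PRELIMINARY

In this section, we fix the notation and state the theorem to be proved.

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph on $n$ users, with a probability on each edge. In the independent cascade (IC) model, the users of a seed set $S$ start active. Each newly active user makes one attempt along each outgoing edge, and the attempts succeed independently with the given probabilities. Let $p(S\mapsto v)$ be the probability that $v$ ends up active.

A query $Q$ consists of a keyword set $Q.T$ and a budget $k$ with $1\le k\le n$. User $v$ has relevance $\phi(v,Q)=\sum_{w\in Q.T} tf_{w,v}\cdot idf_w$, where all weights are nonnegative. We assume that $\phi_Q=\sum_v\phi(v,Q)$ is positive, since otherwise there is nobody to target.

**Definition 1 (KB-TIM [8]).** *The influence of $S$ is $\sigma(S)=\sum_{v\in V}p(S\mapsto v)\,\phi(v,Q)$. The query asks for a set of $k$ users attaining $OPT=\max_{|S|=k}\sigma(S)$.*

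Seeds are always active, so $OPT>0$. Table 1 collects the notation.

**Table 1: Main notation**

| Notation | Meaning |
|---|---|
| $\alpha$ | the constant $1-1/e$ |
| $\sigma(S)$, $OPT$ | influence and its maximum, written $\mathbb{E}[I^Q(S)]$ and $OPT^{Q.T}_{Q.k}$ in [8] |
| $R_1,\dots,R_\theta$ | the sampled sets |
| $F(S)$ | the number of indices $i$ such that $S$ *covers* $R_i$, i.e. $S\cap R_i\neq\emptyset$ |
| $\mu(S)$ | the expectation of $F(S)$ |
| $\hat S$ | the greedy output |

### 2.2 Weighted Reverse Influence Sampling (WRIS)

**Definition 2 ([2, 12]).** *Keep each edge of $G$ independently with its probability. The users that can reach $v$ in the resulting subgraph form a reverse reachable (RR) set with root $v$.*

WRIS has two steps:

1. Generate $\theta$ independent RR sets, choosing each root to be $v$ with probability $\phi(v,Q)/\phi_Q$.
2. Starting from the empty set, add $k$ times a new user who covers the most RR sets not yet covered. Break ties arbitrarily and return the resulting set $\hat S$.

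**Theorem 1 ([8, Theorem 2]).** *Let $\varepsilon>0$ and let $\theta$ be a fixed integer with*

$$\theta\ge(8+2\varepsilon)\,\phi_Q\cdot\frac{\ln n+\ln\binom nk+\ln2}{OPT\cdot\varepsilon^2}.\tag{1}$$

*Then $\sigma(\hat S)\ge(1-1/e-\varepsilon)\,OPT$ with probability at least $1-1/n$.*

The proof outlined in [8] follows [12] and has four parts:

- **S1:** $\phi_QF(S)/\theta$ is an unbiased estimate of $\sigma(S)$.
- **S2:** By the upper and lower Chernoff bounds and a union bound, the estimates of all size-$k$ sets are likely to be within $\frac\varepsilon2OPT$ of the truth.
- **S3:** The greedy algorithm is $\alpha$-approximate for $F$.
- **S4:** The estimation errors at $\hat S$ and at an optimal set are combined with S3.

We keep S1 and S3, and dispense with S2 and S4.

## 3. TARGETED INFLUENCE MAXIMIZATION WITHOUT TAIL BOUNDS

In this section, we prove Theorem 1 from the definitions.

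### 3.1 Two Standard Facts

The first lemma is due to Borgs et al. [2] and, with weights, to Li et al. [8]. The second is the greedy bound of Nemhauser et al. [9]. We include the usual proofs.

**Lemma 1.** *A set $S$ covers an RR set with root $v$ with probability $p(S\mapsto v)$. Hence, in WRIS, $\mu(S)=\theta\,\sigma(S)/\phi_Q$.*

*Proof.* A cascade tries each edge at most once, so all edge outcomes may be drawn in advance. Then $v$ becomes active exactly when a path of successful edges leads from $S$ to $v$, that is, when $S$ covers the RR set of $v$. Average over the root and sum over the $\theta$ samples. □

**Lemma 2.** *For any samples and any set $O$ of $k$ users, $F(\hat S)\ge\alpha F(O)$.*

*Proof.* Let $S_j$ be the first $j$ users chosen, and let $d_j=F(O)-F(S_j)$. At least $d_j$ samples are covered by $O$ and not by $S_j$. So for $j<k$, some user in $O\setminus S_j$ covers at least $d_j/k$ new samples, and the greedy choice does no worse. Thus $d_{j+1}\le(1-1/k)d_j$, which gives $d_k\le(1-1/k)^kF(O)\le F(O)/e$. □

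### 3.2 The Potential

**Theorem 2.** *Let $R_1,\dots,R_\theta$ be any independent random subsets of $V$, and let $\mu^*=\max_{|S|=k}\mu(S)$. For every $\varepsilon>0$,*

$$\Pr\big[\mu(\hat S)<(\alpha-\varepsilon)\mu^*\big]\le\binom nk\exp(-\varepsilon^2\mu^*/e).$$

*Proof.* Call a size-$k$ set $S$ *bad* if $\mu(S)<(\alpha-\varepsilon)\mu^*$. We may assume $\varepsilon<\alpha$, since otherwise no set is bad. Fix a size-$k$ set $S^*$ with $\mu(S^*)=\mu^*$, and define

$$W(S)=\frac{(1-\alpha\varepsilon)^{F(S^*)}}{(1-\varepsilon)^{F(S)}}.\tag{2}$$

*The greedy output has $W(\hat S)\ge1$.* Indeed, Lemma 2 and Bernoulli's inequality $(1-\varepsilon)^\alpha\le1-\alpha\varepsilon$ give

$$(1-\varepsilon)^{F(\hat S)}\le(1-\varepsilon)^{\alpha F(S^*)}\le(1-\alpha\varepsilon)^{F(S^*)}.$$

*A fixed bad set $S$ has small $\mathbb{E}[W(S)]$.* Let $x_i,y_i\in\{0,1\}$ indicate whether $S$ and $S^*$, respectively, cover $R_i$. Dropping a nonpositive cross term from each factor, we get

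$$W(S)=\prod_i\Big(1+\frac{\varepsilon x_i}{1-\varepsilon}\Big)(1-\alpha\varepsilon y_i)\le\prod_i\Big(1+\frac{\varepsilon x_i}{1-\varepsilon}-\alpha\varepsilon y_i\Big).$$

The factors on the right are positive and independent. Take the expectation of each and apply $1+t\le e^t$:

$$\mathbb{E}[W(S)]\le\exp\Big(\frac{\varepsilon\mu(S)}{1-\varepsilon}-\alpha\varepsilon\mu^*\Big)\le\exp\Big(\varepsilon\mu^*\Big(\frac{\alpha-\varepsilon}{1-\varepsilon}-\alpha\Big)\Big)\le\exp(-\varepsilon^2\mu^*/e).\tag{3}$$

The last step holds because $\frac{\alpha-\varepsilon}{1-\varepsilon}-\alpha=-\frac{(1-\alpha)\varepsilon}{1-\varepsilon}$ and $1-\alpha=1/e$.

If $\hat S$ is bad, then $\sum_{S\text{ bad}}W(S)\ge1$. The probability of this is at most the expectation of the sum, which has at most $\binom nk$ terms, each bounded by Eqn. 3. □

### 3.3 The Guarantee for WRIS

**Corollary 1.** *Let $\varepsilon>0$ and $0<\delta\le1$. If $\theta$ is a fixed positive integer with*

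$$\theta\ge e\,\phi_Q\cdot\frac{\ln\binom nk+\ln(1/\delta)}{OPT\cdot\varepsilon^2},\tag{4}$$

*then WRIS achieves $\sigma(\hat S)\ge(1-1/e-\varepsilon)\,OPT$ with probability at least $1-\delta$. In particular, Theorem 1 holds.*

*Proof.* By Lemma 1, $\mu$ is a positive multiple of $\sigma$, and $\mu^*=\theta\cdot OPT/\phi_Q$. So Eqn. 4 makes the bound in Theorem 2 at most $\delta$. Since $e<8+2\varepsilon$, Eqn. 1 implies Eqn. 4 with $\delta=1/n$. □

This completes the proof of the main theorem. The following example shows how the potential behaves.

**Example 1.** *Let $\varepsilon=0.1$. A sample multiplies $W(S)$ by about $0.937$ if $S^*$ covers it, and by about $1.111$ if $S$ covers it. If both cover it, both factors apply. Suppose $S^*$ covers a sample with probability $0.2$ and $S$ with probability $0.1$, so that $S$ is bad. However the two events overlap, the mean multiplier is at most $1+0.1/9-0.02\alpha<0.9985$. Thus $\mathbb{E}[W(S)]$ decays geometrically, while $S$ can be returned only if $W(S)\ge1$.*

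The propagation model enters only through Lemma 1. The proof therefore applies whenever the active users are distributed as those reachable from $S$ in a random subgraph whose law does not depend on $S$, with RR sets drawn from that law. This includes the linear threshold and triggering models [5].

## 4. DISK-BASED RR INDEX

To answer queries quickly, Li et al. sample RR sets offline for each keyword and merge them at query time. The merged sets are not identically distributed, which Theorem 2 allows. In this section, we derive the guarantee for their index.

### 4.1 Index and Query Processing

For a keyword $w$, let

$$T_w=\sum_v tf_{w,v},\qquad \sigma_w(S)=\sum_v p(S\mapsto v)\,tf_{w,v},\qquad OPT^w_j=\max_{|S|=j}\sigma_w(S).$$

We discard keywords with $idf_wT_w=0$, which contribute nothing. The index stores a fixed number $\theta_w$ of RR sets for $w$, each with root $v$ chosen with probability $tf_{w,v}/T_w$. All stored sets are independent.

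Given $Q$, put $p_w=idf_wT_w/\phi_Q$ and $\theta^Q=\min_{w\in Q.T}\theta_w/p_w$. The query algorithm loads $t_w=\theta^Qp_w\le\theta_w$ sets for each $w\in Q.T$ and covers them greedily.

No rounding rule for $t_w$ is given in [8]. We load the first $\lfloor t_w\rfloor$ sets, and load the next one independently with probability $t_w-\lfloor t_w\rfloor$.

### 4.2 Sufficient Index Sizes

Let $K$ be the largest budget supported, and let $L=\ln n+\ln\binom nK+\ln2$. The two cases below are the index sizes in Eqns. 8 and 10 of [8].

**Theorem 3.** *Fix $\varepsilon>0$ and a query with $k\le K\le n/2$. Suppose that either*

*(a) $\theta_w\ge(8+2\varepsilon)\,T_wL/(\varepsilon^2OPT^w_1)$ for all $w\in Q.T$, or*

*(b) $\theta_w\ge(8+2\varepsilon)\,T_wL/(\varepsilon^2OPT^w_K)$ for all $w\in Q.T$, and $\binom nK\ge n^{0.68K}$.*

*Then the query algorithm, with the rounding above, achieves $\sigma(\hat S)\ge(1-1/e-\varepsilon)\,OPT$ with probability at least $1-1/n$.*

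*Proof.* Regard a set rejected by the rounding as empty. We then have a fixed number of independent random sets, and Lemma 1 gives

$$\mu(S)=\sum_{w\in Q.T}t_w\frac{\sigma_w(S)}{T_w}=\frac{\theta^Q}{\phi_Q}\,\sigma(S).$$

By Theorem 2, it suffices to show that $\varepsilon^2\mu^*\ge e\ln\big(n\binom nk\big)$. Let $w$ attain the minimum defining $\theta^Q$. Since $\sigma\ge idf_w\,\sigma_w$,

$$\mu^*=\frac{\theta_w\,OPT}{idf_wT_w}\ge\frac{\theta_w\,OPT^w_k}{T_w}.$$

In case (a), $OPT^w_k\ge OPT^w_1$ gives $\varepsilon^2\mu^*\ge8L$. This suffices because $\binom nk\le\binom nK$.

In case (b), take a uniformly random $k$-subset of a set attaining $OPT^w_K$. It covers each RR set covered by the larger set with probability at least $k/K$. By Lemma 1, $OPT^w_k\ge\frac kKOPT^w_K$. Hence

$$\varepsilon^2\mu^*\ge\frac{8k}{K}L\ge5.44\,k\ln n\ge e(k+1)\ln n\ge e\ln\Big(n\binom nk\Big).\qquad\square$$

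The extra condition in (b) takes the place of an approximation in [8, Lemma 4], which assumes that $n$ is much larger than $K$. It holds whenever $K\le n^{0.32}$, since $\binom nK\ge(n/K)^K$. It also holds in the experiments of [8], where $K=100$ and $n\ge2\cdot10^5$, because there $\binom n{100}\ge(n/40)^{100}$ and $n^{0.32}>40$. We make no claim about the smaller index when the condition fails.

Theorem 3 applies to any implementation of the greedy rule. We do not revisit the correctness of the incremental implementation in [8].

## 5. RELATED WORK

Borgs et al. [2] introduced reverse influence sampling. Tang et al. [12] proved the unweighted form of Theorem 1, and Li et al. [8] carried it over to weighted roots. The details of the latter proof are deferred to a technical report, and our comparison rests on the published outline. Recently, Seddighin [10] and Zhang [13] removed the factor $k$ from the running time of influence maximization. Both give short proofs of a sampling guarantee of this type, with other constants, by showing that every feasible set is estimated accurately [10, Lemma 4.1 and Theorem 4.3; 13, Theorem 3.7].

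The closest earlier proof is the fixed-sample analysis of IMM by Tang et al. [11], from which we take the idea of summing over bad sets only. It still bounds a lower tail for $S^*$ and an upper tail for each bad set. It then divides $\varepsilon$ and the failure probability between the two and balances the resulting sample sizes. That work buys a leading constant that approaches $2\alpha$ when $\ln\binom nk$ dominates $\ln(1/\delta)$ (see the formula in [3]). So our constant improves on [8, 12], but it is not the best known for large $k$. Chen [3] explains why fixed-sample statements, including ours, do not automatically extend to a sample size chosen from the same samples.

Table 2 compares the proofs. All of them also use versions of Lemmas 1 and 2 and a sum over seed sets.

**Table 2: What each proof requires**

| Proof | Concentration inequalities | What is bounded | Division of $\varepsilon$ |
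|---|---|---|---|
| [8, 12] | upper and lower Chernoff | error of every size-$k$ set | halves |
| [11] | upper and lower martingale bounds | $F(S^*)$ from below, each bad $F(S)$ from above | optimized |
| [10] | two-sided Bernstein | error of every feasible set | halves |
| [13] | two-sided Chernoff | error of every feasible set | thirds (one for reserved seeds) |
| This paper | none | $\mathbb{E}[W(S)]$ for each bad set | none |

The general tools behind Eqn. 2 are classical. Bounding a probability by the expectation of a product is the method underlying Chernoff's inequality [4]. Comparing each candidate directly with an optimum is standard in sample average approximation [6]. Koufogiannakis and Young [7] multiply an increasing and a decreasing potential, and Bernoulli's inequality is a routine step for multiplicative weights [1].

What we have not found in earlier work is the potential in Eqn. 2, whose two bases are matched to the greedy ratio. This choice removes the work inside the tail bounds as well as the work of combining them. Deriving a Chernoff or Bernstein bound requires a second-order estimate of an exponential or a logarithm. In Eqn. 3, the factor $\varepsilon^2$ comes from an exact identity, and its coefficient is supplied by the loss $1-\alpha=1/e$ of the greedy algorithm.

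## 6. CONCLUSION

We proved the WRIS guarantee of Li, Zhang and Tan with one potential that compares a seed set with the optimum. The proof needs no concentration inequality and no division of the error, and it lowers the constant from $8+2\varepsilon$ to $e$. Since it uses only the independence of the samples, it also gives the guarantee for the disk-based index under the conditions of Theorem 3.
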